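# A Short Proof of the Rate of Convergence of the Bagged Nearest Neighbor Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Cérou and Guyader bounded the risk of the bagged 1-nearest neighbor regression estimate, with and without replacement, and deduced that it attains the minimax rate for Lipschitz regression functions in dimension $d\ge 3$. We give a one-page proof of a single inequality which implies their bounds, constants included, for all dimensions, sample sizes and resample sizes. The proof never computes the bagging weights or ranks the neighbors. It makes the test point exchangeable with the resample and then compares volumes. The logarithmic factor in dimension 2 disappears.

*Index Terms*: Bagging, Nearest neighbor estimate, Exchangeability, Rates of convergence.

*AMS Classification*: 62G05, 62G20.

# 1 Introduction

## 1.1 Bagging

Breiman's bagging [5] runs a base predictor on random resamples of the data and averages the results. With the 1-nearest neighbor (1-NN) rule as base predictor, it has been studied by Hall and Samworth [7], Steele [12], and Biau and Devroye [3], who proved universal consistency when the resample size is large but negligible compared with the sample size. Rates of convergence are due to Biau, Cérou and Guyader [2], and these rates are our subject. We refer to their statements by the section-wise numbering of their preprint.

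Let $\mathcal D_n=\{(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)\}$ consist of i.i.d. copies of a pair $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$ which is independent of $\mathcal D_n$ and satisfies $\mathbb EY^2<\infty$. Write $r(\mathbf x)=\mathbb E[Y\,|\,\mathbf X=\mathbf x]$. We keep the assumptions of [2] throughout: $\mathbf X$ is bounded and, for some positive $\sigma^2$ and $C$ and all $\mathbf x,\mathbf x'$,

$$\mathbb V[Y\,|\,\mathbf X=\mathbf x]\le\sigma^2,\qquad |r(\mathbf x)-r(\mathbf x')|\le C\|\mathbf x-\mathbf x'\|.$$

The norm is Euclidean, and $\rho$ is the radius of the smallest closed ball containing the support of $\mathbf X$ (written $\mathcal N^{-1}(1,\mathcal S(\mu))$ in [2]). The law of $\mathbf X$ is otherwise arbitrary and may have atoms. We set

$$p=\max(d,2).$$

## 1.2 Bagging and nearest neighbors

Fix $1\le k\le n$. Independently of everything else, draw indices $I_1,\dots,I_k$ uniformly from $\{1,\dots,n\}$, with or without replacement. Let $N$ be the drawn index $i$ which minimizes $\|\mathbf X_i-\mathbf X\|$, the smallest one in case of a tie. The bagged estimate is

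$$r_n^\star(\mathbf X)=\mathbb E^\star[Y_N],$$

where $\mathbb E^\star$, and likewise $\mathbb P^\star$, integrates over the drawn indices only.

In [2], $r_n^\star$ is written as a weighted nearest neighbor estimate with explicit weights. The distance to the $i$-th neighbor is bounded through covering numbers, following Kulkarni and Posner [9]. With replacement, these bounds are then summed against the weights by means of Beta integrals, separately for $d=1$, $d=2$ and $d\ge3$. Each resampling scheme also has its own variance computation.

The shortest route we know from the literature replaces covering numbers by the classical argument of disjoint balls and symmetry; see Liitiäinen, Lendasse and Corona [10] and Biau and Devroye [4, Chapter 2]. That argument is known to remove the logarithm from the distance bound when $d=2$ (Ben-Hamou and Guyader [1, Remark 2]). However, sampling with replacement still requires the $i$-th neighbor distances and a summation against the weights. Moreover, disjoint balls inside a ball of radius $2\rho$ give the constant $16$, which exceeds the constant $8/(1-2/d)$ of [2] when $d\ge5$.

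Two observations remove these obstacles.

1. If the test point is drawn from the same urn as the resample, the $k+1$ points are exchangeable. One bound on the *first* neighbor distance then serves both schemes. The cost is a factor $(1+1/n)^k$, which is already present in [2].
2. If we keep only the half of each ball that faces the center, the enclosing radius drops from $2\rho$ to $\sqrt2\rho$. This gives the required constant in every dimension.

Several ingredients are borrowed. Resampling from $n+1$ points to restore symmetry is used by Kim, Xu and Barber [8] for predictive inference, and a similar conditioning appears in Montasser's leave-one-out analysis of bagging [11]. Keeping only part of each ball is also a known way to sharpen packing bounds; see Xia and Liu [13] for bounds in dimensions 2 and 3. The bound $k/n$ on the weights goes back at least to [3], and the reduction of the bias to a single resample is used in [2] for sampling without replacement. The contribution of this note is the proof obtained by combining these ideas.

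The main proof consists of the proof of Theorem 2.1 and subsection 3.1, and it relies on none of the works just cited. Subsections 2.2 and 2.3 check that the theorem contains Theorems 2.2 and 2.3 of [2]. For completeness, subsections 2.4 and 2.5 recover the companion theorems on general weights and on adaptation.

# 2 Rates of convergence

## 2.1 A bound for both resampling schemes

**Theorem 2.1** *Let $\theta=1$ for sampling without replacement and $\theta=(1+1/n)^k$ for sampling with replacement. Then, for all $d\ge1$ and $1\le k\le n$,*

$$\mathbb E[r_n^\star(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2k}{n}+8\theta\rho^2C^2\left(\frac{2}{k+1}\right)^{2/p}.\tag{2.1}$$

**Proof of Theorem 2.1** We have $r_n^\star(\mathbf X)=\sum_{i=1}^nW_iY_i$, where the $W_i=\mathbb P^\star(N=i)$ are nonnegative functions of $\mathbf X,\mathbf X_1,\dots,\mathbf X_n$ with sum one. Given these points, the $Y_i$ are independent, with means $r(\mathbf X_i)$ and variances at most $\sigma^2$. The conditional variance/bias decomposition, followed by Jensen's inequality and the Lipschitz condition, gives

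$$\mathbb E\Big[\sum_{i=1}^nW_iY_i-r(\mathbf X)\Big]^2\le\sigma^2\,\mathbb E\sum_{i=1}^nW_i^2+C^2\,\mathbb E\sum_{i=1}^nW_i\|\mathbf X_i-\mathbf X\|^2.\tag{2.2}$$

An index can be selected only if it is drawn, so $W_i\le k/n$ and hence $\sum_iW_i^2\le k/n$. The last expectation in (2.2) equals $\mathbb ED^2$, where

$$D=\|\mathbf X_N-\mathbf X\|=\min_{1\le j\le k}\|\mathbf X_{I_j}-\mathbf X\|.$$

We bound it by the following proposition, proved in subsection 3.1.

**Proposition 2.1** *Let $\mathbf Z_0,\dots,\mathbf Z_k$ be exchangeable random points in a closed ball of radius $\rho$ in $\mathbb R^d$. Then*

$$\mathbb E\min_{1\le j\le k}\|\mathbf Z_j-\mathbf Z_0\|^2\le8\rho^2\left(\frac2{k+1}\right)^{2/p}.$$

Without replacement, the points $\mathbf X,\mathbf X_{I_1},\dots,\mathbf X_{I_k}$ are i.i.d., and (2.1) follows.

With replacement, put $\mathbf X_0=\mathbf X$. Let $J_0,\dots,J_k$ be i.i.d. uniform on $\{0,\dots,n\}$ and independent of $\mathbf X_0,\dots,\mathbf X_n$. The points $\mathbf Z_j=\mathbf X_{J_j}$ are exchangeable, and the event

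$$A=\big\{J_0\notin\{J_1,\dots,J_k\}\big\}$$

has probability $(n/(n+1))^k=1/\theta$. Given $A$ and $J_0$, the indices $J_1,\dots,J_k$ are i.i.d. uniform on the $n$ indices other than $J_0$. Since the $\mathbf X_i$ are i.i.d. and independent of the indices, the law of $(\mathbf Z_0,\dots,\mathbf Z_k)$ given $A$ is that of $(\mathbf X,\mathbf X_{I_1},\dots,\mathbf X_{I_k})$. Therefore

$$\mathbb ED^2=\mathbb E\Big[\min_{1\le j\le k}\|\mathbf Z_j-\mathbf Z_0\|^2\,\Big|\,A\Big]\le\theta\,\mathbb E\min_{1\le j\le k}\|\mathbf Z_j-\mathbf Z_0\|^2,$$

and Proposition 2.1 again gives (2.1). ∎

The rate follows by choosing $k$ so that the two terms have the same order.

**Corollary 2.1** *Let $\rho>0$, $\kappa_n=(n\rho^2C^2/\sigma^2)^{p/(p+2)}$ and $k=\lfloor\kappa_n\rfloor$. Whenever $1\le\kappa_n\le n$, and so for all large $n$, both resampling schemes satisfy*

$$\mathbb E[r_n^\star(\mathbf X)-r(\mathbf X)]^2\le45\left(\frac{(\rho C)^p\sigma^2}{n}\right)^{\frac2{p+2}}.$$

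We make two comments on this result.

1. It gives Corollaries 2.2 and 2.3 of [2], with an absolute constant. For $d\ge2$, the rate is the minimax rate $n^{-2/(d+2)}$ (Györfi, Kohler, Krzyżak and Walk [6, Theorem 3.2]). For $d\le 2$, the bound is $45\rho C\sigma/\sqrt n$, whereas [2] has an extra factor $\sqrt{\ln n}$ when $d=2$.
2. Some condition on $n$, left implicit in [2], is necessary. If $r$ is constant and the conditional variance is $\sigma^2$, the risk is at least $\sigma^2/n$ for every $k$, while the right-hand side tends to $0$ with $C$.

## 2.2 Bagging with replacement

To compare constants, we use the inequality

$$2^{2/d}\le e^{2/d}\le\frac1{1-2/d},\qquad d\ge3.\tag{2.3}$$

With $\theta=(1+1/n)^k$, Theorem 2.2 of [2] bounds the risk by $2\theta^2\sigma^2k/n+\rho^2C^2B$, where

(*i*) $B=32\theta/k$ if $d=1$;

(*ii*) $B=16\theta\,[1+\ln(k+1)]/k$ if $d=2$;

(*iii*) $B=\dfrac8{1-2/d}\left[n^{-k}+\alpha_d\,\theta\,k^{-2/d}\right]$ if $d\ge3$, with $\alpha_d=2\Gamma(1-2/d)\Gamma(1+2/d)$.

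The first term of (2.1) is smaller than $2\theta^2\sigma^2k/n$. For $d\le2$, the second term is $16\theta\rho^2C^2/(k+1)$, which gives (*i*) and (*ii*). Case (*iii*) follows from (2.3) and $\alpha_d=2(2\pi/d)/\sin(2\pi/d)\ge2$.

## 2.3 Bagging without replacement

Theorem 2.3 of [2] bounds the risk by $(\sigma^2k/n)(1-k/n+1/n)^{-2}+\rho^2C^2B$, where now

(*i*) $B=16/k$ if $d=1$;

(*ii*) $B=8(1+\ln k)/k$ if $d=2$;

(*iii*) $B=\dfrac8{1-2/d}\,k^{-2/d}$ if $d\ge3$.

Again (2.1) is at least as good term by term. This is immediate for the variance and for (*i*). Case (*ii*) follows from $2k/(k+1)\le2-1/k\le1+\ln k$, and case (*iii*) from (2.3).

An independent derivation of these constants has a further use. The preprint of [2] obtains them from the assertion that the covering radius with $j$ balls is at most $\rho j^{-1/d}$. As stated, this fails for a disc and $j=2$, because two discs of smaller radius cannot cover its boundary circle. Theorem 2.1 shows that the announced risk bounds are nevertheless correct.

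## 2.4 Weighted nearest neighbor estimates

General weights were not needed above, but the same argument covers them. Let $Y_{(i)}(\mathbf x)$ be the response of the $i$-th nearest neighbor of $\mathbf x$ in $\mathcal D_n$, with ties ordered by index.

**Theorem 2.2** *Let $r_n(\mathbf x)=\sum_{i=1}^nV_iY_{(i)}(\mathbf x)$, where the $V_i$ are nonnegative numbers with sum one. Then*

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\sigma^2\sum_{i=1}^nV_i^2+\rho^2C^2\sum_{i=1}^nV_i\min\left\{4,\ 8\left(\frac{2i}{n+1}\right)^{2/p}\right\}.$$

Write $t=i/n$. Theorem 2.1 of [2] is the same inequality, for nonincreasing weights, with the minimum replaced by

$$16t\quad(d=1),\qquad8t(1-\ln t)\quad(d=2),\qquad\frac{8\lfloor1/t\rfloor^{-2/d}}{1-2/d}\quad(d\ge3).$$

Each of these is at least the minimum. This is clear for $d=1$ and follows from (2.3) for $d\ge3$. For $d=2$, the function $8t(1-\ln t)$ is at least $16t$ when $t\le1/e$. It increases on $(0,1]$, so it is at least $16/e>4$ when $t\ge1/e$.

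## 2.5 Adaptation

Here we follow [2] without change of method. Let $n\ge2$ and $m=\lfloor n/2\rfloor$. For $1\le k\le m$, let $r^\star_{k,m}$ be the bagged estimate built on the first $m$ observations with resample size $k$. Let $\hat r_n$ be the one with the least empirical squared error on the other $n-m$ observations.

**Theorem 2.3** *Suppose that $|Y|\le L$ almost surely, $d\ge2$ and $(\ln n)^{(d+2)/(2d)}n^{-1/2}\le\rho C$. Then, for either resampling scheme,*

$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\le(\Lambda+\mathrm o(1))\left(\frac{(\rho C)^d}{n}\right)^{\frac2{d+2}},$$

*where $\Lambda$ depends only on $L$ and $d$.*

For $d\ge3$, this is Theorem 2.4 of [2].

# 3 Proofs

## 3.1 Proof of Proposition 2.1

Center the ball at the origin. If $d=1$, embed the line in the plane, so that the points always lie in $\mathbb R^p$. For $0\le j\le k$, let $R_j=\min_{\ell\ne j}\|\mathbf Z_\ell-\mathbf Z_j\|\le2\rho$ and

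$$H_j=\big\{\mathbf Z_j+\mathbf u:\ \|\mathbf u\|<R_j/2,\ \langle\mathbf u,\mathbf Z_j\rangle\le0\big\}.$$

The set $H_j$ contains at least half of a ball of radius $R_j/2$ (it is empty if $R_j=0$). These sets are disjoint, since $\|\mathbf Z_j-\mathbf Z_\ell\|\ge(R_j+R_\ell)/2$ for $j\ne\ell$. They lie in the centered ball of radius $\sqrt2\rho$, since their points satisfy

$$\|\mathbf Z_j+\mathbf u\|^2\le\|\mathbf Z_j\|^2+\|\mathbf u\|^2\le2\rho^2.$$

Comparing volumes, we obtain

$$\frac12\sum_{j=0}^k\left(\frac{R_j}2\right)^p\le(\sqrt2\rho)^p.\tag{3.1}$$

By exchangeability the $R_j$ have the same law, so $\mathbb ER_0^p\le2(\sqrt8\rho)^p/(k+1)$. As $p\ge2$, Jensen's inequality gives

$$\mathbb ER_0^2\le(\mathbb ER_0^p)^{2/p}\le8\rho^2\left(\frac2{k+1}\right)^{2/p}.\qquad∎$$

## 3.2 Proof of Corollary 2.1

We have $k\le\kappa_n<k+1$, $\theta\le e$ and $2^{2/p}\le2$. Hence the right-hand side of (2.1) is at most

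$$\frac{\sigma^2\kappa_n}n+16e\,\rho^2C^2\kappa_n^{-2/p}=(1+16e)\left(\frac{(\rho C)^p\sigma^2}n\right)^{\frac2{p+2}},$$

and $1+16e<45$. ∎

## 3.3 Proof of Theorem 2.2

Inequality (2.2) applies, the $W$'s now being the $V$'s permuted according to rank. It remains to bound the mean squared distance from $\mathbf X$ to its $i$-th nearest neighbor.

Repeat subsection 3.1 with $(\mathbf Z_0,\dots,\mathbf Z_n)=(\mathbf X,\mathbf X_1,\dots,\mathbf X_n)$, taking for $R_j\le2\rho$ the $i$-th smallest of the distances from $\mathbf Z_j$ to the other $n$ points. No point belongs to $i+1$ of the sets $H_j$. Indeed, if one did, choose among these sets one with the largest $R_j$. The other $i$ centers would be at distance strictly less than $R_j$ from $\mathbf Z_j$, contrary to the definition of $R_j$.

Thus (3.1) holds with $k=n$ and with its right-hand side multiplied by $i$. This gives $\mathbb ER_0^2\le8\rho^2(2i/(n+1))^{2/p}$. We also have $R_0^2\le4\rho^2$. ∎

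## 3.4 Proof of Theorem 2.3

As in [2], we use the sample-splitting inequality [6, Theorem 7.1], in the following form. Suppose that $Y$ and $M$ estimates built on a learning sample are bounded by $L$ in absolute value, and select the estimate with the least empirical squared error on $s$ further independent observations. Its risk is at most twice the smallest of the $M$ risks plus $c(1+\ln M)/s$, where $c$ depends only on $L$.

Here $M=m\ge n/3$ and $s\ge n/2$, and we may take $\sigma=L$. For all but finitely many $n$, Corollary 2.1 applies to the learning sample and yields

$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\le90\left(\frac{3L^2(\rho C)^d}n\right)^{\frac2{d+2}}+c'\,\frac{\ln n}n,$$

with $c'$ depending only on $L$. The hypothesis on $\rho C$ is equivalent to $(\ln n)/n\le((\rho C)^d/n)^{2/(d+2)}$. We may therefore take $\Lambda=90(3L^2)^{2/(d+2)}+c'$, and the $\mathrm o(1)$ term absorbs the finitely many remaining values of $n$. ∎
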